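# The Sharp Price of Oracle Adaptation with Weak Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

The best blend of ordinary least squares (OLS) and two-stage least squares (2SLS) depends on the unknown confounding and instrument strength. Shukla and Basu (2026) state an oracle inequality for a data-driven blend. We determine how close *any* estimator can come to their oracle. For the Gaussian linear instrumental variable (IV) model with $n$ samples, $3\le d\le n/2$ instruments and unknown error covariance, we give an explicit factor $\Lambda$ and prove three finite-sample results.

(i) A simple estimator has mean squared error (MSE) at most $(1+\epsilon)\Lambda+C_\epsilon$ times the oracle's, at every instrument strength and every level of confounding.

(ii) No estimator improves on $(1-\epsilon)\Lambda-C_\epsilon$, even if it knows the instrument strength.

(iii) The upper bound extends to sub-Gaussian errors, up to a constant and an exponentially rare event.

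The results also cover a stronger oracle that may use any real weight. They show exactly when a constant-factor oracle inequality is possible.

## 1. Introduction

OLS is precise but biased by confounding. 2SLS removes this bias when the instruments are strong, but it is noisy and biased when they are weak or numerous (Bound et al., 1995). It is natural to blend the two and to judge a procedure against the oracle that knows the best weight.

Shukla and Basu (2026) do this with their estimator StAR. Their oracle inequality (Theorem 4.3) leaves three issues open.

- It controls a surrogate, the fixed-weight MSE evaluated at the realized weight, rather than the MSE of the estimator (their Remark B.5).
- Its proof treats very weak and strong instruments, and uses a trivial bound in between (their equation (57)).
- It has no lower bound. In fact, its stated remainder $O(\log n/n)$ cannot hold uniformly in instrument strength for any weight (Remark 4.4).

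The closest sharp result is due to Armstrong et al. (2025). They show that the price of adaptation is asymptotically twice the logarithm of the variance ratio, provided the robust estimator is normal and unbiased with known variance. Weak instruments violate all three conditions. This leads to the question: *what is the smallest achievable ratio to the oracle MSE at each instrument strength, and which estimator achieves it?*

**Our proposal: evidence-clipped LIML.** We start at OLS and move toward the limited information maximum likelihood (LIML) estimator. The move, measured in OLS standard errors, is at most the square root of an approximate e-value against exogeneity of the treatment. This e-value combines the Hausman statistic with a transformed overidentification statistic.

We prove an oracle inequality for the true MSE of this estimator (Theorem 4.1), a lower bound with the same leading constant (Theorem 4.2), and a sub-Gaussian extension (Theorem 4.3). Let $\lambda$ be the total concentration parameter. The price against the oracle of Shukla and Basu diverges exactly when $\lambda/d\to\infty$ and $\lambda/n\to0$. It then equals
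$$(1+o(1))\left(\frac1{2\log(n/\lambda)}+\frac1\lambda+\frac{d^2}{\lambda^2}\right)^{-1}.$$
Against the stronger oracle, with polynomially many instruments and $\lambda=\sqrt d$, the price is $(2+o(1))\sqrt{\log n}$.

*Table 1. Guarantees for combining OLS and IV.*

| Result | Risk controlled | Instruments covered | Matching lower bound |
|---|---|---|---|
| Shukla and Basu (2026) | Surrogate MSE | $\lambda\lesssim d$ or $\lambda\gtrsim d^2\log n$ | No |
| Armstrong et al. (2025) | MSE | IV estimator normal and unbiased | Yes |
| This work | MSE | All $\lambda>0$, all $3\le d\le n/2$ | Yes, with leading constant |

## 2. Problem Setup: Linear IV Regression

We observe $x,y\in\mathbb R^n$ and $Z\in\mathbb R^{n\times d}$, where
$$y=\beta^*x+\eta,\qquad x=Z\pi+\varepsilon .$$

**Assumption 2.1** (Instruments). $Z$ has rank $d$, and $3\le d\le n/2$. All statements are conditional on $Z$.

**Assumption 2.2** (Errors). The pairs $(\varepsilon_i,\eta_i)$ are i.i.d. centered Gaussian and independent of $Z$. Their standard deviations $\sigma_\varepsilon,\sigma_\eta>0$ and correlation $\rho\in(-1,1)$ are unknown.

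Shukla and Basu assume sub-Gaussian errors, although their MSE calculation (Appendix B.3) uses Gaussianity and $d\ge3$. For $d\le2$, 2SLS has infinite MSE and the oracle is simply OLS.

**Definition 2.3** (Strength and confounding). We set
$$\lambda=\frac{\|Z\pi\|^2}{\sigma_\varepsilon^2}>0,\qquad b=\frac{-\rho}{\sqrt{1-\rho^2}},\qquad u=\lambda b^2 .$$
We also write $k=n-d$ and $D=dn/k\in[d,2d]$. MSEs are reported in units of $\sigma_\eta^2(1-\rho^2)/\sigma_\varepsilon^2$.

**Estimators.** Let $P$ project onto $\mathrm{col}(Z)$ and let $M=I_n-P$. Then
$$\hat\beta_{\rm OLS}=\frac{x^\top y}{\|x\|^2},\qquad \hat\beta_{\rm IV}=\frac{x^\top Py}{\|Px\|^2},\qquad \hat\beta_{\rm LIML}=\mathop{\rm argmin}_{t\in\mathbb R\cup\{\infty\}}\frac{\|P(y-tx)\|^2}{\|M(y-tx)\|^2}.$$
We also use $\hat\beta_0=x^\top My/\|Mx\|^2$ and $s^2=\|M(y-\hat\beta_0x)\|^2/k$.

**The adaptation problem.** Let $\hat\beta_\omega=\omega\hat\beta_{\rm IV}+(1-\omega)\hat\beta_{\rm OLS}$. For $\mathcal W=[0,1]$ or $\mathcal W=\mathbb R$, define the oracle risk and the price of adaptation by
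$$R_{\mathcal W}=\min_{\omega\in\mathcal W}\mathrm{MSE}(\hat\beta_\omega),\qquad \mathcal P_{\mathcal W}(n,d,\lambda)=\inf_{\tilde\beta}\ \sup\ \frac{\mathrm{MSE}(\tilde\beta)}{R_{\mathcal W}} .$$
The supremum is over all $(\beta^*,\pi,\sigma_\varepsilon,\sigma_\eta,\rho)$ with the given $\lambda$. The infimum is over all estimators, which may depend on $\lambda$.

The choice $\mathcal W=[0,1]$ gives the convex oracle of Shukla and Basu. The choice $\mathcal W=\mathbb R$ gives a stronger oracle, since a weight above one can cancel the many-instrument bias of 2SLS.

## 3. Oracle MSE and the Adaptation Factor

The oracle's gain over OLS is described by
$$g_{\mathcal W}(u)=\left(\frac{\lambda+D}{\lambda u}+\frac{\lambda^2+d^2}{\lambda(\lambda+d)^2}+\mathbf 1\{\mathcal W=[0,1]\}\frac{d^2}{\lambda^2}\right)^{-1},\qquad g_{\mathcal W}(0)=0 .$$

**Proposition 3.1** (Oracle MSE). *Under Assumptions 2.1–2.2:*

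*(a) For a universal $c>0$, $\ R_{\mathcal W}\ge c\left(\frac1{n+\lambda}+\frac{b^2}{1+g_{\mathcal W}(u)}\right)$.*

*(b) Along any sequence with $\lambda/n\to0$ and $g_{\mathcal W}(u)\to\infty$, we have $R_{\mathcal W}\sim b^2/g_{\mathcal W}(u)$.*

The evidence that the data carry against $\rho=0$ is measured by
$$\mathcal I(u)=u-D\log\Big(1+\frac u{\lambda+D}\Big).$$

**Definition 3.2** (Adaptation factor). Let $u_*>0$ solve $\mathcal I(u_*)=2\log(e+nu_*/\lambda)$, and set
$$\Lambda_{\mathcal W}=1+g_{\mathcal W}(u_*).$$

The root is unique, because the difference of the two sides is convex, negative at zero and unbounded.

Informally, an estimator that competes with OLS at $\rho=0$ can move by $|b|$ only with probability about $1/(nb^2)$. For $u<u_*$, it must then also stay near OLS under confounding $u$. It therefore forfeits the gain $g_{\mathcal W}(u)$.

## 4. Data-Driven Weight via E-Values

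### 4.1. An E-Value for Exogeneity

Let $\Delta=\|Px\|^{-2}-\|x\|^{-2}$. The Hausman and overidentification statistics are
$$H=\frac{(\hat\beta_{\rm IV}-\hat\beta_{\rm OLS})^2}{s^2\Delta},\qquad Q=\frac{\|P(y-\hat\beta_{\rm IV}x)\|^2}{s^2}.$$
We combine them as
$$J=H+\Psi(Q-d),\qquad \Psi(w)=w_+-D\log(1+w_+/D).$$
For $\theta\in(0,1)$, the variable $e^{\theta J/2}$ is an e-value for exogeneity, up to a constant factor and an exponentially rare event (Lemma C.2).

### 4.2. The Clipped Weight

Set
$$r^2=\frac{s^2}{\|x\|^2}\min\{e^{\theta J/2},\ nJ\}.$$
Our estimator $\hat\beta$ is the point of $[\hat\beta_{\rm OLS}-r,\ \hat\beta_{\rm OLS}+r]$ closest to $\hat\beta_{\rm LIML}$. Equivalently, it blends OLS and LIML, with weight $\min\{1,r/|\hat\beta_{\rm LIML}-\hat\beta_{\rm OLS}|\}$ on LIML. The cap $nJ$ controls the heavy tails of LIML. The only tuning parameter is $\theta$.

### 4.3. Main Guarantees: Oracle Inequality and Optimality

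**Theorem 4.1** (Sharp oracle inequality). *For all $\theta\in(0,1)$ and $\epsilon>0$ there is a constant $C_{\theta,\epsilon}$ such that, under Assumptions 2.1–2.2 and for both choices of $\mathcal W$,*
$$\mathrm{MSE}(\hat\beta)\le\Big(\frac{1+\epsilon}{\theta}\,\Lambda_{\mathcal W}+C_{\theta,\epsilon}\Big)R_{\mathcal W}.$$
*If $u>(1+\epsilon)u_*/\theta$, then $\mathrm{MSE}(\hat\beta)\le C_{\theta,\epsilon}R_{\mathcal W}$.*

The constant does not depend on $n$, $d$, $Z$ or any model parameter. In particular, $|\rho|$ may be arbitrarily close to one. The next result shows that the leading term cannot be improved.

**Theorem 4.2** (Lower bound). *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that, under Assumptions 2.1–2.2,*
$$\mathcal P_{\mathcal W}\ge\max\{1,\ (1-\epsilon)\Lambda_{\mathcal W}-C_\epsilon\}.$$
*Consequently $\mathcal P_{\mathcal W}\asymp\Lambda_{\mathcal W}$ with universal constants, and $\mathcal P_{\mathcal W}/\Lambda_{\mathcal W}\to1$ along every sequence with $\Lambda_{\mathcal W}\to\infty$.*

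**Theorem 4.3** (Sub-Gaussian errors). *In Assumption 2.2, replace Gaussianity by the condition that $\xi_i=\varepsilon_i/\sigma_\varepsilon$ and $\zeta_i=(\eta_i/\sigma_\eta-\rho\xi_i)/\sqrt{1-\rho^2}$ have sub-Gaussian norm at most $K$. Read $0/0$ as $0$. There are $\theta,c,C>0$ depending only on $K$, and an event $\mathcal G$ of probability at least $1-Ce^{-cn}$, such that*
$$\mathbb E[(\hat\beta-\beta^*)^2\mathbf 1_{\mathcal G}]\le C\,\Lambda_{\mathcal W}R^{\rm G}_{\mathcal W}.$$
*Here $R^{\rm G}_{\mathcal W}$ is the oracle risk of the Gaussian model with the same parameters.*

The proofs are in Appendix B.

*Remark 4.4* (An additive remainder of order $\log n/n$ is impossible). This holds even for the surrogate risk. Fix $d$, take $\lambda=\sqrt n$, and compare $u=0$ with $u=1$ in the canonical model (1), using the same $m$.

By (7), $\lambda\,\mathrm{MSE}(\hat\beta_\omega)\to\omega^2+u(1-\omega)^2$ uniformly on $[0,1]$. So a weight $\omega\ge1/4$ has regret at least $(1/16-o(1))/\sqrt n$ when $u=0$. A weight $\omega<1/4$ has at least this regret when $u=1$.

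The two laws are at total variation distance $2\Phi(1/2)-1<0.4$. Hence every data-driven weight incurs this regret with probability above $0.3$ under one of them.

## 5. The Price in Each Regime

**Corollary 5.1** (Explicit prices).

*(a) $\mathcal P_{[0,1]}\to\infty$ if and only if $\lambda/d\to\infty$ and $\lambda/n\to0$. In that case, with $L_0=2\log(n/\lambda)$,*
$$\mathcal P_{[0,1]}\sim\Big(\frac1{L_0}+\frac1\lambda+\frac{d^2}{\lambda^2}\Big)^{-1},\qquad \mathcal P_{\mathbb R}\sim\Big(\frac1{L_0}+\frac1\lambda\Big)^{-1}.$$

*(b) Let $d\sim n^\alpha$ with $0<\alpha<1$, and fix $t>0$. If $\lambda=td$, then $\mathcal P_{\mathbb R}\sim2(1-\alpha)\log n$. If $\lambda=t\sqrt d$, then $\mathcal P_{\mathbb R}\sim2t\sqrt{\log n}$.*

Part (a) agrees with the factor of Armstrong et al. when both $\lambda$ and $\lambda^2/d^2$ dominate $L_0$. The other two terms are weak-instrument effects that the normal approximation does not capture. In part (b), $\lambda\asymp\sqrt d$ is the identification boundary of Mikusheva and Sun (2022).

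*Remark 5.2* (Why both statistics are needed). Take $\lambda=\sqrt d$ in part (b). Every estimator that uses $y$ only through $(\hat\beta_{\rm OLS},\hat\beta_{\rm IV},s)$ has worst-case ratio at least $(2-o(1))\log n$ to $R_{\mathbb R}$ (Appendix B.5). This includes every pretest between OLS and 2SLS based on $H$. The optimal ratio is only about $2\sqrt{\log n}$.

## 6. Discussion, Limitations, and Future Work

*1. Relevance versus confounding.* A weight that tends to one whenever the instruments are clearly relevant loses a factor of order $n/\lambda$ at $\rho=0$ when $d\ll\lambda\ll n$. The weight has to respond to evidence of confounding.

*2. Constants.* The leading constant is sharp when the price diverges. When the price is bounded, we determine it only up to a universal factor. The additive constants are not explicit.

*3. Error distribution.* The sharp results assume Gaussian, homoskedastic errors, and Theorem 4.3 compares with the Gaussian oracle. The exact price under other error laws remains open.

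*4. Intervals.* Our results concern estimation. The clipping interval is not a confidence interval.

# Appendix

## A. Related Work

**Combining OLS and IV.** The oracle benchmark and the idea of driving the weight by an e-value come from Shukla and Basu (2026), whose e-value measures instrument relevance. Sawa (1973) studies the MSE of a bias-cancelling affine blend. Hansen (2017) uses Hausman-based shrinkage. PULSE (Jakobsen and Peters, 2022) moves away from OLS until an Anderson–Rubin-type test accepts. None of these works determines the minimax ratio to the oracle.

**Adaptation to unknown bias.** Logarithmic prices for a normal mean go back to Bickel (1983) and Donoho and Johnstone (1994). Armstrong et al. (2025) treat a jointly normal pair of biased and unbiased estimators, and Lin et al. (2026) study intervals in that model. Our lower bound follows the constrained-risk method of Brown and Low (1996). The new ingredient is the exact exponent $\mathcal I$ for the IV model.

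**Specification tests and e-values.** The statistics $H$ and $Q$ are versions of those of Hausman (1978) and Sargan (1958). Their unweighted sum is essentially the statistic of Revankar and Hartley (1973). Rotation invariance in lower bounds for many instruments appears in Mikusheva and Sun (2022). Letting an e-value limit the size of an action follows Grünwald (2024). Clipping one estimator near another goes back to Efron and Morris (1971).

## B. Proofs

### B.1. Notation, Conventions, and Constants

The symbols $c,C,\lesssim,\asymp,O(\cdot)$ involve universal constants unless we say otherwise.

**Canonical form.** The estimators of Sections 2 and 4 are equivariant under $x\mapsto c_1x$, $y\mapsto c_2y+c_3x$. To analyze them we may assume
$$x=m+\xi,\qquad y=bm+\zeta,\qquad \beta^*=b,\qquad \eta=\zeta-b\xi. \tag{1}$$
Here $m\in\mathrm{col}(Z)$, $\|m\|^2=\lambda$, and the rows of $\Xi=[\xi,\zeta]$ are i.i.d. with identity covariance. Write $\mathcal I=\mathcal I(u)$ and
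$$a=\|Px\|^2,\quad q=\|Mx\|^2,\quad p=m^\top x,\quad \bar a=\lambda+d,\quad \tau=\lambda+u,$$
$$\nu=\frac n{n+\lambda},\quad w_0=\frac{ud}{\bar a},\quad g=\frac{\lambda u}{\tau+d},\quad \mathcal R=\frac1{n+\lambda}+\frac{b^2}{1+g}.$$

**Elementary facts.** The derivatives $\mathcal I'(u)=\tau/(\tau+D)$ and $\Psi'(w)=w/(w+D)$ are increasing and concave on $[0,\infty)$. Hence
$$\mathcal I\asymp\frac{u\tau}{\tau+d}=(1+b^2)g,\qquad \frac{\lambda u}{\bar a}+\frac{u^2}{u+d}\lesssim\mathcal I,\qquad u\lesssim\sqrt{d\mathcal I}+\mathcal I, \tag{2}$$
$$\frac{w^2}{2(w+D)}\le\Psi(w)\le\frac{w^2}{w+D},\qquad \Psi(tw)\le t^2\Psi(w)\qquad(w\ge0,\ t\ge1). \tag{3}$$
Direct calculation gives
$$\mathcal I=\frac{\lambda u}{\lambda+D}+\Psi\Big(\frac{Du}{\lambda+D}\Big),\qquad \frac{k(\lambda+D)}{n\bar a}=\frac{d(\lambda+D)}{D\bar a}=1-\frac{\lambda d}{n\bar a}\in\Big[1-\frac\lambda n,1\Big], \tag{4}$$
$$g_{[0,1]}(u)\le g_{\mathbb R}(u)\asymp g\le\min(\lambda,u),\qquad \mathcal R\ge\frac{1+b^2}{n+\lambda}. \tag{5}$$
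The function $g_{\mathcal W}(u)$ is increasing, and $g_{\mathcal W}(u)/u$ is decreasing.

If $\lambda/n$ is bounded below, then $\mathcal I(u)/u$ is bounded below, so $u_*$ and $\Lambda_{\mathcal W}$ are bounded. Thus $\Lambda_{\mathcal W}\to\infty$ implies $\lambda/n\to0$. By (5) it also implies $\lambda\to\infty$.

**Geometry.** Let $\mathcal V_1$ be the orthogonal complement of $Px$ in $\mathrm{col}(Z)$. Let $\mathcal V_2$ be that of $Mx$ in $\mathrm{col}(Z)^\perp$, and $\mathcal V_0$ that of $x$ in $\mathrm{span}(Px,Mx)$. The squared norms of the projections of $y$ on $\mathcal V_0,\mathcal V_1,\mathcal V_2$ are $s^2H$, $s^2Q$ and $ks^2$. For Gaussian errors these are independent given $x$, with
$$s^2H=\frac{aq}{a+q}(\hat\beta_{\rm IV}-\hat\beta_0)^2\sim\chi^2_1(b^2p^2\Delta),\quad s^2Q\sim\chi^2_{d-1}\Big(u-\frac{b^2p^2}a\Big),\quad ks^2\sim\chi^2_{k-1}. \tag{6}$$

**Good event.** Let $N$ be the smallest number in $[1,\infty)$ such that
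$$\|\Xi^\top m\|\le\sqrt{\lambda N},\quad \|\Xi^\top P\Xi-dI_2\|\le\sqrt{dN}+N,\quad \|\Xi^\top M\Xi-kI_2\|\le\sqrt{kN}+N .$$
For $\delta>0$ below a small universal constant, set $\mathcal G=\{N\le\delta^2n\}$. Lemma D.1 shows that $N$ has an exponential tail and lists its consequences.

### B.2. Proof of Proposition 3.1 (Oracle MSE)

Write $\hat\beta_\omega=\ell^\top y$, where $\ell=\omega Px/a+(1-\omega)x/(a+q)$. Put
$$F=\ell^\top m=\frac p{a+q}+\omega p\Delta=\frac pa\cdot\frac{a+\omega q}{a+q}.$$
Conditioning on $x$ gives
$$\mathrm{MSE}(\hat\beta_\omega)=\mathbb E\frac1{a+q}+\omega^2\,\mathbb E\Delta+b^2\,\mathbb E(1-F)^2. \tag{7}$$
The first term lies between $1/(n+\lambda)$ and $1/(n-2)$.

**Step 1: Three general bounds.** Reflecting $x$ in the hyperplane $m^\perp$ fixes $a$ and $q$ and changes the sign of $F$. Let $\varphi_{\pm}$ be the densities of $\mathcal N(\pm m,I_n)$. Then
$$\mathbb E(1-F)^2=\tfrac12\int\big[(1-F)^2\varphi_++(1+F)^2\varphi_-\big]\ge\int\min(\varphi_+,\varphi_-)=2\Phi(-\sqrt\lambda). \tag{8}$$

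Next we use Gaussian integration by parts, which is valid because $d\ge3$. Since $F$ is homogeneous of degree $-1$ in $x$, it gives $\mathbb E[(x^\top\xi-n)F]=-\mathbb EF$. The variable $x^\top\xi-n$ is centered with variance $\lambda+2n$. Therefore $|\mathbb EF|\le\sqrt{\lambda+2n}\,\|1-F\|_2$, and
$$\|1-F\|_2\ge(1+\sqrt{\lambda+2n})^{-1}. \tag{9}$$

Finally, $1-F=\ell^\top\xi$. For $\omega\in[0,1]$, integration by parts and Jensen's inequality give
$$\mathbb E(1-F)=\omega\,\mathbb E\frac{d-2}a+(1-\omega)\,\mathbb E\frac{n-2}{a+q}\ge\frac{d-2}{\bar a}. \tag{10}$$

**Step 2: An expansion.** Suppose that $\lambda\to\infty$, $\lambda/n\to0$ and $\omega\sim(\lambda+D)/\lambda$. Define
$$\bar F=\frac\lambda{\bar a}\cdot\frac{\bar a+\omega k}{n+\lambda},\qquad B=\frac{a+\omega q}{\bar a+\omega k}\cdot\frac{n+\lambda}{a+q},\qquad U=\frac p\lambda-\frac a{\bar a}.$$
Then $F=\bar F\,(p/\lambda)(\bar a/a)B$, and $\bar F\to1$ by (4).

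Eventually $\omega\ge1/2$, so $B\le C$ and $\|B-1\|_j=O(n^{-1/2})$ for each fixed $j$. Likewise $\|p/\lambda-1\|_j+\|a/\bar a-1\|_j=O(\lambda^{-1/2})$. On $\{a\ge\bar a/2\}$, Taylor expansion shows that $F/\bar F-1-U$ has $L^2$ norm $O(\lambda^{-1}+n^{-1/2})$.

The complement has probability at most $Ce^{-c\bar a}$. There we use $p^2\le\lambda a$, which gives $(F/\bar F)^2\lesssim\bar a^2/(\lambda a)$. Since $d\ge3$, we have $\mathbb Ea^{-5/4}\le C$. Hölder's inequality then shows that the complement is negligible, so
$$\|F/\bar F-1-U\|_2=o(\lambda^{-1/2}).$$
The same truncation, together with (4), gives $\mathbb E\Delta\sim1/(\lambda+D)$.

We have $\mathbb EU=0$, $\mathrm{Var}\,p=\lambda$, $\mathrm{Cov}(p,a)=2\lambda$ and $\mathrm{Var}\,a=4\lambda+2d$. Hence $\mathbb EU^2=(\lambda^2+d^2)/(\lambda\bar a^2)\ge1/(2\lambda)$. Substituting into (7),
$$\mathrm{MSE}(\hat\beta_\omega)\sim\frac{\lambda+D}{\lambda^2}+b^2\,\frac{\lambda^2+d^2}{\lambda\bar a^2}+b^2(1-\bar F)^2. \tag{11}$$

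**Step 3: Weights with small risk.** Suppose that $\lambda/n\to0$ and that $\omega\in\mathcal W$ satisfies $\mathrm{MSE}(\hat\beta_\omega)=o(b^2)$. Then $F\to1$ in $L^2$, so $\lambda\to\infty$ by (8).

In probability, $p/(a+q)\to0$ and $p\Delta(\lambda+D)/\lambda\to1$. This forces $\omega\sim(\lambda+D)/\lambda$, so (11) applies. If $\omega\le1$, it also forces $d/\lambda\to0$, and then $1-\bar F\ge d/\bar a\sim d/\lambda$. For both choices of $\mathcal W$ we obtain
$$\mathrm{MSE}(\hat\beta_\omega)\ge(1-o(1))\,b^2/g_{\mathcal W}(u). \tag{12}$$

**Step 4: Part (b).** The hypothesis implies $\lambda\to\infty$. When $\mathcal W=[0,1]$ it also implies $d/\lambda\to0$, and we take $\omega=1$. When $\mathcal W=\mathbb R$ we take $\omega=n\bar a/(\lambda k)$, for which $\bar F=1$. By (11), these weights have MSE $\sim b^2/g_{\mathcal W}(u)=o(b^2)$. Inequality (12), applied to the oracle weight, gives the matching lower bound.

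**Step 5: Part (a).** Suppose that (a) fails for every $c$. Since $R_{\mathcal W}\ge1/(n+\lambda)$, there is a sequence with $R_{\mathcal W}=o\big(b^2/(1+g_{\mathcal W}(u))\big)$. By (12), no subsequence has $\lambda/n\to0$. So $\lambda/n$ is bounded below. Then (7), (9) and (10) show that $R_{\mathcal W}$ is at least a constant times
$$\frac{1+b^2}\lambda+\mathbf 1\{\mathcal W=[0,1]\}\frac{b^2d^2}{\lambda^2}.$$
This is at least a constant times $b^2/g_{\mathcal W}(u)$, a contradiction. ∎

### B.3. Proof of Theorems 4.1 and 4.3 (Oracle Inequalities)

Put $A=(1+\epsilon)/\theta$. We first prove
$$\mathrm{MSE}(\hat\beta)\le(1+\epsilon)\,b^2\,\mathbf 1\{u\le Au_*\}+C_{\theta,\epsilon}\mathcal R. \tag{13}$$
We choose $\delta$ small in terms of $(\theta,\epsilon)$. In this subsection, $\lesssim$ may depend on $(\theta,\epsilon)$, while $C$ stays universal.

**Step 1: The bad event.** The spaces $\mathcal V_0$ and $\mathcal V_1$ are orthogonal to $x$, so $s^2J\le s^2(H+Q)\le\|\eta\|^2$. Hence $(\hat\beta-b)^2\le4n\|\eta\|^2/\|x\|^2$.

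Since $n\ge6$, the Poisson mixture representation of $\chi^2_n(\lambda)$ gives $\mathbb E\|x\|^{-4}\lesssim(n+\lambda)^{-2}$. By Hölder's inequality and (5),
$$\mathbb E[(\hat\beta-b)^2\mathbf 1_{\mathcal G^c}]\lesssim\frac{(1+b^2)\,n^2e^{-c\delta^2n}}{n+\lambda}\lesssim\mathcal R .$$

Steps 2 and 3 take place on $\mathcal G$. Projection onto an interval is a contraction, so $|\hat\beta-b|\le T_1+T_2$, where
$$T_1=\min\{|\hat\beta_{\rm LIML}-b|,\,2r\},\qquad T_2=(|\hat\beta_{\rm OLS}-b|-r)_+ .$$

**Step 2: $\mathbb E[T_1^2\mathbf 1_{\mathcal G}]\lesssim\mathcal R$.** If $\mathcal I\le1$, this follows from $r^2\lesssim e^{\theta J/2}/(n+\lambda)$ and Lemma C.2.

Now let $\mathcal I>1$. Lemma C.1 gives $r^2\lesssim J\lesssim\mathcal IN$. If $g$ is below a small universal constant, then (2) forces $b^2\ge1$ and $\mathcal I\lesssim b^2\lesssim\mathcal R$, which suffices. We may therefore assume $g\gtrsim1$.

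Let $G$ and $S$ be as in Lemma D.1. Put $v=(1,b)^\top$ and $\Gamma=G-dS-\lambda vv^\top$. That lemma gives $\|\Gamma\|\lesssim N\sqrt{\tau+d}$ and $\|S-I_2\|\le1/2$.

Write the minimum of $z^\top Gz/z^\top Sz$ as $d+l$. Then $|l|\le2\|\Gamma\|$: the lower bound uses $vv^\top\succeq0$, and the upper bound uses $z\perp v$. A minimizer $z$ satisfies $\lambda v\,v^\top z=(lS-\Gamma)z$. Since $\lambda\|v\|=\sqrt{\lambda\tau}$,
$$\sqrt{\lambda\tau}\,|v^\top z|\le4\|\Gamma\|\,\|z\| .$$

Suppose that $8\|\Gamma\|\le\sqrt{\lambda\tau}$. Then $z$ is not parallel to $(1,0)^\top$, so we may take $z=(-\hat\beta_{\rm LIML},1)^\top$. Using $\|z\|\le\|v\|+|\hat\beta_{\rm LIML}-b|$, we obtain $|\hat\beta_{\rm LIML}-b|\le8\|\Gamma\|/\lambda$.

Otherwise $N^2\gtrsim h$, where $h=\lambda\tau/(\tau+d)$, and we use $T_1\le2r$. In both cases
$$T_1^2\lesssim\frac{\tau+d}{\lambda^2}N^2+\frac{\mathcal I}{h^2}N^5 .$$
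Here $(\tau+d)/\lambda^2=b^2/g$, $\mathcal I\asymp b^2h$ and $h\ge g$. So the expectation is $\lesssim b^2/g\lesssim\mathcal R$.

**Step 3: The term $T_2$.** By Lemma D.1 and (5),
$$T_2^2\le(1+C\delta)\nu^2b^2+C\delta^{-1}N\mathcal R. \tag{14}$$
This suffices when $u\le Au_*$. For $u>Au_*$ we show that $\mathbb E[T_2^2\mathbf 1_{\mathcal G}]\lesssim\mathcal R$.

Let $\gamma=\nu g$, and let $\gamma_0$ be a large constant depending on $(\theta,\epsilon)$. Since $\nu^2b^2\le(1+\gamma)\mathcal R$, inequality (14) gives $T_2^2\lesssim N\mathcal R$ whenever $\gamma\le\gamma_0$ or $N>\delta^2\gamma$.

It remains to show that $T_2=0$ when $\gamma>\gamma_0$ and $N\le\delta^2\gamma$. By Lemma C.3(c), it is enough to prove
$$\min\{e^{\theta J/2},\,nJ\}\ge Cnb^2. \tag{15}$$
In the two cases below, implied constants do not depend on $\gamma_0$.

*Case $\lambda>\delta n$.* Lemma C.3(a) gives $J\gtrsim\nu u$. Moreover $\nu u\gtrsim nb^2$ and $\nu u\ge(1+b^2)\gamma$. Hence $nJ\gtrsim\gamma_0nb^2$ and $e^{\theta J/2}\gtrsim J^2\gtrsim\gamma_0nb^2$. So (15) holds for large $\gamma_0$.

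*Case $\lambda\le\delta n$.* Lemma C.3(b) and (2) give $J\ge(1-C\delta)\mathcal I\gtrsim(1+b^2)\gamma_0$. This handles $nJ$. Put $t=u/u_*>A$. By convexity, $\mathcal I\ge t\,\mathcal I(u_*)\ge2t$. Therefore
$$2\log(nb^2)\le\mathcal I(u_*)+2\log t\le\mathcal I/A+2\log\mathcal I .$$
Take $\delta$ so small that $\theta(1-C\delta)>1/A$. Then $\theta J-2\log(nb^2)$ exceeds any given constant once $\mathcal I$ is large. Since $\mathcal I\gtrsim\gamma_0$, (15) follows.

Combining Steps 1–3 with $(T_1+T_2)^2\le(1+\delta)T_2^2+(1+\delta^{-1})T_1^2$ proves (13).

**Step 4: Comparison with the oracle.** Proposition 3.1(a) and (5) give $\mathcal R\le CR_{\mathcal W}$. With (13), this proves the second claim of Theorem 4.1. For the first, we show that
$$b^2/R_{\mathcal W}\le(1+\epsilon)A\Lambda_{\mathcal W}+C_{\theta,\epsilon}\qquad\text{whenever }u\le Au_* .$$
If not, there is a sequence with $u\le Au_*$ and $b^2/R_{\mathcal W}-(1+\epsilon)A\Lambda_{\mathcal W}\to\infty$. Proposition 3.1(a) then forces $g_{\mathcal W}(u)\to\infty$. Since $g_{\mathcal W}(u)\le A\Lambda_{\mathcal W}$, we have $\Lambda_{\mathcal W}\to\infty$, and so $\lambda/n\to0$. Proposition 3.1(b) now gives $b^2/R_{\mathcal W}\sim g_{\mathcal W}(u)\le A\Lambda_{\mathcal W}$, a contradiction.

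Substituting into (13) and renaming $\epsilon$ proves Theorem 4.1.

**Step 5: Sub-Gaussian errors.** Steps 2 and 3 use Gaussianity only through the tail of $N$ and Lemma C.2. The tail bound still holds, with constants depending on $K$. For $\mathcal I\le1$, Lemma C.1 gives $\mathbb E[e^{\theta J/2}\mathbf 1_{\mathcal G}]\le\mathbb Ee^{C\theta N}$. This is bounded when $\theta$ is small in terms of $K$, and it replaces Lemma C.2.

Thus (13), with $\epsilon=1$, holds for $\mathbb E[(\hat\beta-b)^2\mathbf 1_{\mathcal G}]$ with a constant depending on $K$. Step 4 bounds its right side by a constant times $\Lambda_{\mathcal W}R^{\rm G}_{\mathcal W}$. This proves Theorem 4.3. ∎

### B.4. Proof of Theorem 4.2 (Lower Bound)

Draw $m$ uniformly from the sphere of radius $\sqrt\lambda$ in $\mathrm{col}(Z)$, and set $x=m+\xi$. Define two laws by
$$\mathbb P_1:\ y=bm+\zeta\quad(b>0),\qquad\qquad \mathbb P_0:\ y=\beta'x+\sigma\zeta .$$
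Both are mixtures of models with strength $\lambda$. Under $\mathbb P_1$ we have $\beta^*=b$. Under $\mathbb P_0$ we have $\beta^*=\beta'$ and $\rho=0$.

**Lemma B.1** (Change of measure). *Suppose that $\lambda\to\infty$, $\mathcal I\to\infty$, and $d$ is bounded or tends to infinity. There are $\beta'\in[0,\lambda b/(n+\lambda)]$ and $\sigma\ge1$ with $\log\sigma=o(\mathcal I)$ such that, for every event $\mathcal A$ determined by $(x,y)$,*
$$\mathbb P_0(\mathcal A)\ge(\mathbb P_1(\mathcal A)-o(1))\,e^{-(1+o(1))\mathcal I/2}.$$

*Proof.* It suffices to bound twice the log-likelihood ratio by $\mathcal I+o_P(\mathcal I)$ under $\mathbb P_1$. We may enlarge the data before doing so.

If $d$ is bounded, take $\beta'=0$ and $\sigma=1$, and add $m$ to the data. Twice the log-likelihood ratio is $u+O_P(\sqrt u)$, and $u\sim\mathcal I$.

If $d\to\infty$, add $p$ to the data and set
$$\beta'=\frac{\lambda b}{n+\lambda},\qquad \sigma^2=1+\frac{w_0}n,\qquad \varsigma^2=1+\frac{w_0}d .$$
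By (2), $w_0/\sqrt d=o(\mathcal I)$. Hence $\log\sigma\le\log\varsigma=o(\mathcal I)$.

The pair $(x,p)$ has the same law under $\mathbb P_0$ and $\mathbb P_1$. Given $(x,p)$, the component of $m$ in $\mathcal V_1$ is uniform on a sphere. So under both laws the projections of $y$ on $\mathrm{span}(Px,Mx)$, $\mathcal V_1$ and $\mathcal V_2$ are conditionally independent, and the last two are rotation invariant. The likelihood ratio factors into a planar part and a part for the squared norms $Q_1=s^2Q$ and $Q_2=ks^2$.

*The planar part.* Let $\bar y\in\mathbb R^2$ hold the coordinates of $y$ along $Px$ and $Mx$. Its conditional law is $\mathcal N((bp/\sqrt a,0),I_2)$ under $\mathbb P_1$ and $\mathcal N(\beta'(\sqrt a,\sqrt q),\sigma^2I_2)$ under $\mathbb P_0$. Its contribution is at most
$$4\log\sigma+\|\bar y-\beta'(\sqrt a,\sqrt q)\|^2 .$$
Each of $bp/\sqrt a$, $\beta'\sqrt a$ and $\beta'\sqrt q$ is $1+o_P(1)$ times its value at $(p,a,q)=(\lambda,\bar a,k)$. By (2), those values are $O(\sqrt{\mathcal I})$. Using (4), the contribution is therefore at most
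$$\frac{k\lambda u}{(n+\lambda)\bar a}+o_P(\mathcal I)\le\frac{\lambda u}{\lambda+D}+o_P(\mathcal I). \tag{16}$$

*The squared norms.* By (6), the noncentrality of $Q_1$ is $u(a-p^2/\lambda)/a$. Since $a-p^2/\lambda\sim\chi^2_{d-1}$, this equals $w_0(1+O_P(d^{-1/2}))$. Hence $Q_1=\varsigma^2(d+O_P(\sqrt d))$.

A noncentral $\chi^2_{d-1}$ law is a convolution of the central law with another law, so its density is at most the maximum of the central density. At $d+O_P(\sqrt d)$, the central density is within a factor $O_P(1)$ of its maximum. Thus the conditional $\mathbb P_1$-density at $Q_1$ is at most $\varsigma^2O_P(1)$ times the density of $\varsigma^2\chi^2_{d-1}$ there.

Up to $o_P(\mathcal I)$, the contribution of $(Q_1,Q_2)$ is therefore at most
$$n\log\sigma^2-d\log\varsigma^2+Q_1(\sigma^{-2}-\varsigma^{-2})+Q_2(\sigma^{-2}-1).$$
The last two terms cancel at $(Q_1,Q_2)=(d\varsigma^2,k)$. Their fluctuation is $O_P(w_0/\sqrt d)=o_P(\mathcal I)$. For the first two,
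$$n\log\sigma^2-d\log\varsigma^2=\int_0^{w_0}\frac{kw\,\mathrm dw}{(n+w)(d+w)}\le\int_0^{w_0}\frac{kw\,\mathrm dw}{dn+kw}=\Psi(w_0).$$
By (4), $w_0\le Du/(\lambda+D)$, and adding (16) gives at most $\mathcal I+o_P(\mathcal I)$. ∎

**Step 1: The bound $\mathcal P_{\mathcal W}\ge1$.** Take $\rho=0$ and unit variances, so that $R_{\mathcal W}=\mathbb E\|x\|^{-2}$. Under the prior $\beta^*\sim\mathcal N(0,t)$, the Bayes risk is $\mathbb E(\|x\|^2+1/t)^{-1}$. This tends to $R_{\mathcal W}$ as $t\to\infty$.

**Step 2: Risk under confounding.** Suppose that no $C_\epsilon$ works. Then there is a sequence of problems with $\Lambda=\Lambda_{\mathcal W}\to\infty$, and of estimators $\tilde\beta$ with worst-case ratio at most $(1-\epsilon)\Lambda$. Along it, $\lambda\to\infty$ and $\lambda/n\to0$. Pass to a subsequence on which $d$ is bounded or diverges.

Put $\epsilon_1=\epsilon/4$, $L=\mathcal I(u_*)$, $u=(1-\epsilon_1)u_*$ and $b=\sqrt{u/\lambda}$. The facts in Appendix B.1 give
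$$g_{\mathcal W}(u)\ge(1-\epsilon_1)(\Lambda-1),\qquad \Lambda\lesssim L,\qquad \mathcal I\le(1-\epsilon_1)L,\qquad \mathcal I\to\infty .$$
Since $1-\epsilon\le(1-\epsilon_1)^4$, Proposition 3.1(b) yields $\mathbb E_1(\tilde\beta-b)^2\le((1-\epsilon_1)^3+o(1))b^2$. By Markov's inequality, $\mathcal A=\{\tilde\beta>\epsilon_1b\}$ satisfies $\mathbb P_1(\mathcal A)\ge\epsilon_1-o(1)$.

**Step 3: Risk under exogeneity.** We have $\beta'=o(b)$, so Lemma B.1 gives
$$\mathbb E_0(\tilde\beta-\beta')^2\ge(\epsilon_1^3-o(1))\,b^2e^{-(1+o(1))\mathcal I/2}.$$
In each component of $\mathbb P_0$, the unnormalized oracle risk is at most $\sigma^2/(n-2)$. Also $nb^2=(1-\epsilon_1)(e^{L/2}-e)$. So in some component the ratio is at least $e^{(\epsilon_1/2-o(1))L}$. This eventually exceeds $\Lambda\lesssim L$, a contradiction.

For the last sentence of the theorem, combine these bounds with Theorem 4.1, first with $\theta=\epsilon=1/2$, and then with $\theta$ close to $1$ and $\epsilon$ close to $0$. ∎

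### B.5. Proof of Corollary 5.1 and Remark 5.2

**Part (a).** We have $\Lambda_{[0,1]}\le1+\lambda^2/d^2$, and $\Lambda_{[0,1]}$ is bounded when $\lambda/n$ is bounded below. This gives necessity. If $\lambda/d\to\infty$ and $\lambda/n\to0$, then $\mathcal I(u)\sim u$ uniformly in $u$. Hence $u_*\sim L_0$, and the formulas follow from the definition of $g_{\mathcal W}$.

**Part (b).** By (2), $u_*=O(\sqrt{d\log n})=o(d)$. Also $D\sim d$.

If $\lambda=td$, then $g_{\mathbb R}(u_*)\sim\lambda u_*/(\lambda+D)\sim\mathcal I(u_*)\sim2\log(n/\lambda)$.

If $\lambda=t\sqrt d$, then $\lambda u_*/d+u_*^2/(2d)\sim\mathcal I(u_*)\sim2\log n$. So $u_*\sim2\sqrt{d\log n}$ and $g_{\mathbb R}(u_*)\sim\lambda u_*/d\sim2t\sqrt{\log n}$.

**Remark 5.2.** These estimators are functions of $(x,\bar y,Q_2)$. With $\sigma=1$, only the planar part (16) enters their likelihood ratio. Lemma B.1 and Steps 2–3 of Appendix B.4 then hold with $\mathcal I(u)$ replaced throughout by $\lambda u/(\lambda+D)$, including in the definition of $u_*$. At $\lambda=\sqrt d$, the new root is $\sim2\sqrt d\log n$. At that root, $g_{\mathbb R}\sim2\log n$. ∎

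## C. E-Value Properties

Throughout, $Y=s^2(Q-d)=G_{22}-G_{12}^2/G_{11}-ds^2$, with $G$ as in Lemma D.1.

**Lemma C.1** (Upper bound). *On $\mathcal G$, $J\lesssim\mathcal I+N$.*

*Proof.* The identity for $s^2H$ in (6) gives $s^2H\le G_{12}^2/G_{11}+q\hat\beta_0^2$, and $q\hat\beta_0^2\lesssim N$.

If $\max(u,N)\le c\bar a$ for a small $c$, then $G_{11}\ge\bar a/2$ and $G_{12}^2\lesssim\lambda u+\bar aN$. By (2), $G_{12}^2/G_{11}\lesssim\mathcal I+N$.

Otherwise $d\lesssim u+N$, and $G_{12}^2/G_{11}\le G_{22}\lesssim u+N$. In this case the last bound in (2) gives $u\lesssim\mathcal I+N$.

Finally, $(Q-d)_+\lesssim u+\sqrt{dN}+N$. By (3) and (2), $\Psi(Q-d)\lesssim u^2/(u+d)+N\lesssim\mathcal I+N$. ∎

**Lemma C.2** (E-value property near exogeneity). *Let the errors be Gaussian, let $\theta<1$, and let $\delta$ be small in terms of $\theta$. If $\mathcal I\le1$, then $\mathbb E[e^{\theta J/2}\mathbf 1_{\mathcal G}]\le C_\theta$.*

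*Proof.* Fix $\theta<\theta_1<\theta_2<1$. On $\mathcal G$, (3) gives $\theta J\le\theta_1(s^2H+\Psi(Y))$. By (6), the two summands are independent given $x$. By (2), $\lambda u\lesssim\bar a$ and $u\lesssim\sqrt d$.

*The overidentification term.* Let $\phi(t)=-t-\log(1-t)\ge t^2/2$ for $0\le t<1$. From (6) and $(1-t)(1+td/k)\le1$,
$$2\log\mathbb E[e^{tY/2}\mid x]\le\frac{ut}{1-t}-d\log(1-t)-k\log\Big(1+\frac{td}k\Big)\le\frac{ut}{1-t}+D\phi(t).$$
The last step uses $\log(1+z)\ge z-z^2/2$ and $D=d+d^2/k$.

For $w>0$, the concave function $t\mapsto tw-D\phi(t)$ vanishes at $0$ and equals $\Psi(w)$ at $w/(w+D)$. At $t=\theta_2w/(w+D)$ it is therefore at least $\theta_2\Psi(w)$. For this $t$, (3) gives $ut/(1-t)\le C_\theta\sqrt{\Psi(w)}$. The Chernoff bound yields
$$\mathbb P(\Psi(Y)\ge z\mid x)\le e^{-\theta_2z/2+C_\theta\sqrt z}\qquad(z>0).$$
Hence $\mathbb E[e^{\theta_1\Psi(Y)/2}\mid x]\le C_\theta$.

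*The Hausman term.* Let $\vartheta=b^2p^2\Delta$. By (6), $\mathbb E[e^{\theta_1s^2H/2}\mid x]\le C_\theta e^{C_\theta\vartheta}$. We have $\vartheta\le u\,p^2/(\lambda a)$ and $p^2/(\lambda a)\le1$. When $N\le c\bar a$, we also have $p^2/(\lambda a)\lesssim(\lambda+N)/\bar a$. Thus in all cases
$$\vartheta\lesssim\frac{\lambda u}{\bar a}+u\min\Big(1,\frac Nd\Big)\lesssim\sqrt N .$$
Since $N$ has an exponential tail, $\mathbb Ee^{C_\theta\vartheta}$ is bounded in terms of $\theta$. ∎

**Lemma C.3** (Growth under confounding). *The event $\{N\le\delta^2\nu g\}$ is contained in $\mathcal G$. On it:*

*(a) $H=(1+O(\delta))\dfrac{k\lambda u}{(n+\lambda)\bar a}$.*

*(b) If $\lambda\le\delta n$, then $J\ge(1-C\delta)\mathcal I$.*

*(c) $\|x\|^2(\hat\beta_{\rm OLS}-b)^2/s^2\le Cnb^2$.*

*Proof.* The inclusion holds because $\nu g\le\nu\lambda\le n$. On the event, $N\le\delta^2\min(\lambda,u)$ and $(\tau+d)N\le\delta^2\lambda u$. Lemma D.1 gives
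$$G_{11}=(1+O(\delta))\bar a,\qquad G_{12}=(1+O(\delta))\lambda b,\qquad \hat\beta_0^2\lesssim\frac Nn\le\delta^2\frac{\lambda u}{\bar a^2}.$$
Thus $\hat\beta_{\rm IV}-\hat\beta_0=(1+O(\delta))\lambda b/\bar a$, and (a) follows from the identity in (6).

For (b), the same estimates give
$$|Y-w_0|\lesssim\sqrt{(u+d)N}+N+\delta\lambda u/\bar a .$$
We have $\Psi'(w_0)\le u/(u+d)$, and $N\lesssim\delta^2\mathcal I$ by (2). Convexity and (2) then yield
$$\Psi(Y)\ge\Psi(w_0)-\Psi'(w_0)|Y-w_0|\ge\Psi(w_0)-C\delta\mathcal I .$$
By (3), $\Psi(Q-d)\ge(1-C\delta)\Psi(Y)$. By (3), (4) and part (a),
$$\Psi(w_0)\ge(1-\delta)^2\,\Psi\Big(\frac{Du}{\lambda+D}\Big),\qquad H\ge(1-C\delta)\frac{\lambda u}{\lambda+D}.$$
The first identity in (4) now gives (b).

For (c), Lemma D.1 bounds the left side by $C\big(\nu nb^2+(1+b^2)N\big)$. Finally, $(1+b^2)N\le(1+b^2)\nu g\le\nu u\le nb^2$. ∎

## D. Auxiliary Concentration Results

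**Lemma D.1** (Noise level and good event). *We have $\mathbb P(N>t)\le Ce^{-ct}$. Under the assumptions of Theorem 4.3, these two constants depend on $K$. Let $G=[x,y]^\top P[x,y]$ and $S=[x,y]^\top M[x,y]/k$. Then*
$$|G_{11}-\bar a|\lesssim\sqrt{\bar aN}+N,\qquad |G_{12}-\lambda b|\lesssim\sqrt{(\tau+d)N}+N,$$
$$|G_{22}-u-d|\lesssim\sqrt{(u+d)N}+N .$$
*On $\mathcal G$, in addition,*
$$\|S-I_2\|+|s^2-1|+|\hat\beta_0|\lesssim\sqrt{N/n}\le\delta,\qquad \|x\|^2=(1+O(\delta))(n+\lambda),$$
$$|\hat\beta_{\rm OLS}-b|\le(1+C\delta)\nu|b|+C\sqrt{\frac{(1+b^2)N}{n+\lambda}} .$$

*Proof.* Let $X$ have independent centered coordinates with sub-Gaussian norm at most $K$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) states that, for every matrix $A$,
$$\mathbb P\big(|X^\top AX-\mathbb EX^\top AX|>t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{K^4\|A\|_F^2},\frac t{K^2\|A\|}\Big\}\Big).$$
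Apply it with $A\in\{P,M\}$ and $X\in\{\xi,\zeta,\xi+\zeta\}$. By polarization, this controls every entry of $\Xi^\top P\Xi-dI_2$ and $\Xi^\top M\Xi-kI_2$. The entries of $\Xi^\top m/\sqrt\lambda$ are sub-Gaussian. This proves the tail bound.

With $v=(1,b)^\top$, we have
$$G=\lambda vv^\top+v\,m^\top\Xi+\Xi^\top m\,v^\top+\Xi^\top P\Xi,\qquad S=\Xi^\top M\Xi/k .$$
The bounds on $G$ and $S$ follow from the definition of $N$. The next three follow from $\hat\beta_0=S_{12}/S_{11}$, $s^2=S_{22}-S_{12}^2/S_{11}$ and $\|x\|^2=G_{11}+kS_{11}$.

Finally, $x^\top\eta=(m+\xi)^\top(\zeta-b\xi)$. On $\mathcal G$ this gives $|x^\top\eta|\le n|b|+C\sqrt{(1+b^2)(n+\lambda)N}$. Dividing by $\|x\|^2$ gives the bound on OLS. ∎
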